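# Maximize on the Replay Buffer: Which Value Biases Explore, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximize to Explore (MEX; Liu et al., 2023) selects the hypothesis that best trades fit to the data against value at the initial state. Its model-free implementation uses a different bias: it averages the value over the replay buffer and subtracts a baseline. We determine what these two changes do to the regret.

Without a baseline, the usual optimism argument allows regret of order $K^{1-1/H}$ over $K$ episodes of length $H$. We prove that the regret is nevertheless $\tilde O(\sqrt K)$ for model-free and model-based classes with a low generalized eluder coefficient. The bound exceeds that of MEX by a factor $H^{3/2}$. This factor is necessary up to logarithms, even if the trade-off coefficient is chosen in each episode with knowledge of the environment. Subtracting the value of the logged action removes the factor, whereas both baselines proposed for the implementation can cause linear regret. In zero-sum Markov games the logged-action baseline still works, but the bias without a baseline does not.

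## 1 Introduction

An agent that fits a hypothesis to its data and acts greedily may never collect the data that would correct it. A classical remedy is to bias the fit toward hypotheses that promise high reward (Kumar and Becker, 1982). Liu et al. (2023) proved that this remedy is sample-efficient under general function approximation. Their algorithm MEX has regret $\tilde O(\sqrt{d\beta K})$, where $d$ is the generalized eluder coefficient (GEC) and $\beta$ is essentially the log-size of the hypothesis class.

Their theorem places the bias at the initial state. Their model-free deep RL algorithm (Section 7.2 of their paper) uses the bias
$$\mathbb E_{x\sim\text{buffer}}\Big[\max_a Q(x,a)-\text{baseline}(x)\Big],$$
where the baseline is the uniform average or the log-sum-exp of $Q(x,\cdot)$. This is convenient, because the bias and the loss are computed on the same minibatch. It also changes the incentives. A hypothesis can now win by assigning high values to stored states that its own policy avoids, so that acting on it never tests those values. We therefore ask:

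> *When does a value bias computed on the replay buffer explore, and how much regret does it add?*

The answer is governed by one number. Up to temporal-difference errors, the sum of values along a trajectory is a weighted sum of the mistakes that the hypothesis attributes to that trajectory. We call the spread of these weights the *distortion* $\kappa$. The uniform buffer has $\kappa=H$, and we show that distortion costs a factor $\kappa^{3/2}$.

### 1.1 Main Contributions

1. **Upper bound.** Every bias of distortion $\kappa$ has regret $\tilde O(\kappa^{3/2}\sqrt{(d+H)\beta K})$ (Theorem 4.3). To our knowledge, this is the first guarantee for a value bias summed over all visited states of an MDP. The proof follows the score of the leading hypothesis over time and does not rely on optimism.
2. **Matching lower bound.** On a single instance, every choice of coefficients gives regret $\tilde\Omega(\min\{K,\kappa^{3/2}\sqrt{dK\log|\mathcal H|}\})$ (Theorem 4.4).
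3. **Baselines.** The logged-action baseline has distortion one. A continuous bias that ignores the logged action can explore on all finite classes only if it is a function of $\max_aQ(x,a)$ (Theorem 5.2). This excludes both baselines above.
4. **Markov games.** In zero-sum games, the buffer bias can suffer linear regret without a baseline. With the logged-action baseline its regret is $\tilde O(\sqrt K)$ (Theorem 6.1).

### 1.2 Related Works

**Value-biased exploration.** We take the losses from Liu et al. (2023) and the GEC from Zhong et al. (2022). Yang et al. (2025) point out that the implementation of MEX departs from its theory. They analyze an actor-critic objective whose bias remains on the initial distribution. Mete et al. (2026) study value-biased world models empirically. Feel-Good Thompson sampling (Zhang, 2022) sums a value bias over past contexts in contextual bandits, where each round has one decision and no distortion arises.

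**Baselines.** The logged-action baseline appears with the opposite sign in conservative Q-learning (CQL; Kumar et al., 2020). Cheng et al. (2022) analyze it offline through a telescoping identity like (2) below. Xie et al. (2024) use a related identity to explore under deterministic transitions. Our case $\kappa=1$ is a short step from these ideas and MEX, and the new argument is needed for $\kappa>1$. In preference bandits, Li and Yan (2025) show that a fixed calibration policy can delay exploration for exponentially long. Theorem 5.2 gives permanent failure, with observed rewards, for a whole family of biases.

**Proof ideas.** Comparing a leader with earlier leaders goes back to the analysis of follow-the-leader (see Kalai and Vempala, 2005). Our averaging weights have the form of the step sizes of Jin et al. (2018).

### 1.3 Notations and Outlines

We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O,\tilde\Omega$ also hide logarithms. We set $D_{\mathrm H}(p\|q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}(p,q)\le\sqrt{2D_{\mathrm H}(p\|q)}$.

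Sections 2 and 3 give the setting and the algorithm. Section 4 states the two main bounds, Section 5 treats baselines, and Section 6 treats games. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process and Online Reinforcement Learning

The MDP has horizon $H$, finitely many actions, and a fixed initial state $x_1$. At step $h$, the reward and next state are drawn from an unknown kernel $\mathbb P_h(r,x'\mid x,a)$. Rewards are nonnegative and scaled so that the return $G(\tau)=\sum_h r_h$ of any trajectory $\tau$ is at most one.

Let $V^\pi$ be the expected return of policy $\pi$, and let $V^*=\max_\pi V^\pi$. In episode $k$ the agent runs $\pi^k$ and observes $\tau^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).$$

### 2.2 Function Approximation: Model-Free and Model-Based Hypothesis

The agent has a finite class $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_H$. Each $f\in\mathcal H$ determines functions $Q_{h,f}\in[0,1]$, values $V_{h,f}=\max_aQ_{h,f}(\cdot,a)$ with $V_{H+1,f}=0$, and a greedy policy $\pi_f$. We write $V_f=V_{1,f}(x_1)$. Along a trajectory, define
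$$\mathrm{TD}_h(f)=Q_{h,f}(x_h,a_h)-r_h-V_{h+1,f}(x_{h+1}),\qquad \mathcal E_h(f)=\mathbb E[\mathrm{TD}_h(f)\mid x_h,a_h].$$
A superscript $s$ means evaluation on $\tau^s$. Each type of class comes with an empirical loss $L^k$ and a discrepancy $\ell_h$.

**Model-free hypothesis.** Here $Q_{h,f}=f_h$, the true hypothesis is $f^*=Q^*$, and
$$L^k(f)=\sum_{h}\Big[\sum_{s\le k}\mathrm{TD}^s_h(f_h,f_{h+1})^2-\min_{g\in\mathcal H_h}\sum_{s\le k}\mathrm{TD}^s_h(g,f_{h+1})^2\Big],\qquad \ell_h(f)=\mathcal E_h(f)^2 .$$

**Model-based hypothesis.** Here $f_h$ is a kernel $\mathbb P_{h,f}$, and every model has rewards scaled as above. The function $Q_{h,f}$ is the optimal action-value of model $f$, the true model is $f^*$, and
$$L^k(f)=-\sum_{s\le k}\sum_h\log\mathbb P_{h,f}(r^s_h,x^s_{h+1}\mid x^s_h,a^s_h),\qquad \ell_h(f)=D_{\mathrm H}\big(\mathbb P_{h,f}(\cdot\mid x_h,a_h)\,\|\,\mathbb P_h(\cdot\mid x_h,a_h)\big).$$

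In both cases we write $\ell^\pi(f)=\sum_h\mathbb E^\pi[\ell_h(f)]$. For a confidence level $\delta\in(0,1)$, we set $\beta=\log|\mathcal H|+H\log(2HK/\delta)$.

## 3 Algorithm Framework: Replay-MEX

A *bias* is a function $\Phi(f;\tau)$ of a hypothesis and a trajectory.

**Algorithm 1 (Replay-MEX).** As in MEX, start with $f^1\in\arg\max_fV_f$. For $k\ge2$, select
$$f^k\in\operatorname*{argmax}_{f\in\mathcal H}\Big\{\sum_{s<k}\Phi(f;\tau^s)-\eta L^{k-1}(f)\Big\}.\tag{1}$$
In every episode, run $\pi^k=\pi_{f^k}$ and store $\tau^k$.

Both terms of (1) are sums over the same buffer. A constant $\eta>0$ therefore corresponds to the constant coefficient in the implementation of MEX.

**Hindsight regret.** Let $\mathrm{gap}_h(f)=V_{h,f}(x_h)-Q_{h,f}(x_h,a_h)\ge0$. The regret that $f$ attributes to $\tau$ is $\Gamma(f;\tau)=\sum_h\mathrm{gap}_h(f)$. Telescoping gives
$$V_{h,f}(x_h)=\sum_{i\ge h}\big(\mathrm{gap}_i(f)+\mathrm{TD}_i(f)+r_i\big),\qquad \Gamma(f;\tau)=V_f-G(\tau)-\sum_h\mathrm{TD}_h(f).\tag{2}$$

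**Definition 3.1 (Distortion).** A bias has distortion $\kappa\ge1$ if there are constants $w_h\in[0,\kappa]$ and a function $\Phi_0(\tau)$ such that, for all $f$ and $\tau$,
$$\Gamma(f;\tau)\le\Phi(f;\tau)-\Phi_0(\tau)-\sum_hw_h\mathrm{TD}_h(f)\le\kappa\,\Gamma(f;\tau).$$

**Example 3.2 (Weighted value bias).** For weights $\rho_1=1$ and $\rho_2,\dots,\rho_H\ge0$, let
$$\Phi_\rho(f;\tau)=\sum_h\rho_hV_{h,f}(x_h).$$
By (2), this bias has distortion $\kappa=\sum_h\rho_h$, with $w_h=\rho_1+\dots+\rho_h$ and $\Phi_0=\sum_hw_hr_h$. Thus $1/\kappa$ is the share of the weight placed on the initial state. The weights $(1,0,\dots,0)$ give MEX with coefficient $\eta/(k-1)$. The weights $(1,\dots,1)$ give the uniform buffer.

## 4 Regret Analysis for Replay-MEX

**Assumption 4.1 (Realizability and completeness).** We have $f^*\in\mathcal H$. In the model-free case, the Bellman optimality operator also maps $\mathcal H_{h+1}$ into $\mathcal H_h$, where $\mathcal H_{H+1}=\{0\}$.

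**Assumption 4.2 (Low GEC).** For all $t\le K$, all $g^1,\dots,g^t\in\mathcal H$ and all $\lambda>0$,
$$\sum_{k\le t}\big(V_{g^k}-V^{\pi_{g^k}}\big)\le\frac\lambda2\sum_{s<k\le t}\ell^{\pi_{g^s}}(g^k)+\frac d{2\lambda}+\sqrt{dHt}+t\sqrt{H/K}.\tag{3}$$

This is the on-policy GEC condition of Liu et al. at accuracy $1/\sqrt{HK}$, required for every length up to $K$. The GEC bounds in their on-policy examples are nondecreasing in the length, so they supply this version.

**Theorem 4.3 (Online regret of Replay-MEX).** *Let Assumptions 4.1 and 4.2 hold, and let $\Phi$ have distortion $\kappa$. For any $\eta>0$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim\Big(\kappa\eta\beta+\frac{\kappa^2(d+H)K}{\eta}\Big)\log(eK).$$
*In particular, $\eta=\sqrt{\kappa(d+H)K/\beta}$ gives*
$$\mathrm{Regret}(K)\lesssim\kappa^{3/2}\sqrt{(d+H)\beta K}\,\log(eK).$$

*Proof.* See Appendix A.1. ∎

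To see why the analysis of MEX does not suffice, ignore noise and estimation error. Let $\bar V$ be the average value of the past policies. Comparing $f^k$ with $f^*$ gives only $V_{f^k}-\bar V\ge(V^*-\bar V)/\kappa$. This bounds the next episode's regret by $1-1/\kappa$ times the past average, which allows total regret of order $K^{1-1/\kappa}$.

Our proof also uses the fact that $f^k$ was no better than the leader at each earlier time. A hypothesis attributes no regret to its own play. Noise aside, the leading score therefore rises only when a new leader promises more than recent policies delivered. The GEC limits false promises, and true improvements are limited by $V^*$. Finally, the leading score is at least the score of $f^*$, which dominates the regret.

The next theorem shows that the exponent $3/2$ cannot be improved.

**Theorem 4.4 (Lower bound).** *Consider a bias $\Phi_\rho$ with $\kappa=\sum_h\rho_h\ge16$. Let $d\ge4$, $K\ge2$ and $B\ge4\log(\kappa dK)$. There are an MDP and a model-based class with $\log|\mathcal H|\le B$, satisfying Assumptions 4.1 and 4.2, on which, with probability one,*
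$$\mathrm{Regret}(K)\gtrsim\min\Big\{K,\ \kappa^{3/2}\sqrt{\frac{dBK}{\log(eK)}}\Big\}.$$
*This holds under any tie-breaking. It also holds if $\eta$ is replaced by arbitrary $\eta_k>0$, which may depend on the data and on the true MDP.*

*Proof.* See Appendix A.2. ∎

For $d,B\ge H$, the two theorems match up to logarithms. On the same instance, the bias at the initial state has regret $\tilde O(\sqrt{dBK})$, by Theorem 4.3 with $\kappa=1$. The extra factor is therefore caused by the placement of the bias.

## 5 Examples of Replay-MEX

### 5.1 No Baseline and the Logged-Action Baseline

The uniform buffer has distortion $H$. Subtracting the value of the logged action gives $\Phi=\Gamma$, which has distortion one. This second bias is the hard-max CQL regularizer with its sign reversed. Theorem 4.3 gives the following.

**Corollary 5.1.** *Let Assumptions 4.1 and 4.2 hold with $d\ge H$, and tune $\eta$ as in Theorem 4.3. Each of the following holds with probability at least $1-\delta$.*

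- *The bias $\sum_hV_{h,f}(x_h)$ has regret $\tilde O(H^{3/2}\sqrt{d\beta K})$.*
- *The bias $\sum_h[V_{h,f}(x_h)-Q_{h,f}(x_h,a_h)]$ has regret $\tilde O(\sqrt{d\beta K})$.*

### 5.2 Baselines That Ignore the Logged Action

Suppose there are $A\ge2$ actions and $\Phi(f;\tau)=\sum_h\phi(Q_{h,f}(x_h,\cdot))$. With an exactly maximizing actor, the two biases proposed for the implementation of MEX are
$$\phi_{\rm unif}(q)=\max_aq_a-\frac1A\sum_aq_a,\qquad \phi_{\rm lse}(q)=\max_aq_a-\log\sum_ae^{q_a}.$$

**Theorem 5.2.** *Let $\phi:[0,1]^A\to\mathbb R$ be continuous and not a function of $\max_aq_a$ alone. Then there are $\varepsilon>0$, a deterministic MDP with $H=2$, and a class of three models satisfying Assumptions 4.1 and 4.2 with $d=4$, such that $\mathrm{Regret}(K)=\varepsilon K$ for all $K$ and all positive coefficients.*

*Proof.* See Appendix B.1. ∎

The theorem applies to $\phi_{\rm unif}$ and $\phi_{\rm lse}$. These two biases also fail with an unrestricted model-free class.

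**Proposition 5.3.** *Consider a two-armed bandit with the model-free class $\mathbb R^2$ and bias $\phi_{\rm unif}$ or $\phi_{\rm lse}$. Suppose both arms have been pulled and their empirical means differ. Then, for every $\eta>0$, every maximizer of (1) plays the arm with the larger empirical mean.*

*Proof.* See Appendix B.2. ∎

For example, let one arm pay $1/2$ and the other pay $\mathrm{Bernoulli}(3/4)$, and pull each once. With probability $1/4$, the better arm is never pulled again.

## 6 Extensions to Two-player Zero-sum Markov Games

We consider model-based classes, and $a_h$ now denotes the joint action. For a model $f$, let $V_{h,f}$ and $Q_{h,f}$ be its Nash values, and let $\mu_f$ be its Nash policy for the max-player. For a max-player policy $\mu$, let $V^{\mu,\dagger}_{h,g}$ and $Q^{\mu,\dagger}_{h,g}$ be the values in model $g$ when the min-player uses a best response $\nu_{g,\mu}$. We drop the step index for values at $x_1$, and the model index for the true game. The regret is $\sum_k(V^*-V^{\mu^k,\dagger})$, where $V^*$ is the Nash value.

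The buffer version of the self-play algorithm MEX-MG of Liu et al. is as follows. Fix $\theta\in\{0,1\}$. For $k\ge2$, select
$$f^k\in\operatorname*{argmax}_f\Big\{\sum_{s<k}\sum_h\big[V_{h,f}(x_h^s)-\theta Q_{h,f}(x^s_h,a^s_h)\big]-\eta L^{k-1}(f)\Big\},\qquad \mu^k=\mu_{f^k},$$
$$g^k\in\operatorname*{argmax}_g\Big\{-\sum_{s<k}\sum_h\big[V^{\mu^k,\dagger}_{h,g}(x_h^s)-\theta Q^{\mu^k,\dagger}_{h,g}(x^s_h,a^s_h)\big]-\eta L^{k-1}(g)\Big\},$$
and run $\pi^k=(\mu^k,\nu_{g^k,\mu^k})$. In the first episode, $f^1$ maximizes $V_f$ and $g^1$ minimizes $V_g^{\mu^1,\dagger}$.

Following Liu et al., the game has *two-player GEC* at most $d$ if, for all sequences $(f^k,g^k)_{k\le K}$ and all $\lambda>0$, both
$$\sum_k\big(V_{f^k}-V^{\pi^k}\big)\qquad\text{and}\qquad\sum_k\big(V^{\pi^k}-V_{g^k}^{\mu^k,\dagger}\big)$$
are bounded by the right side of (3) with $t=K$. The discrepancies there are $\ell^{\pi^s}(f^k)$ for the first sum and $\ell^{\pi^s}(g^k)$ for the second.

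**Theorem 6.1.**

*(i) Let $\theta=0$. For every $\eta>0$, there are a turn-based game with $H=3$ and a realizable class of four models, with two-player GEC at most $64$, on which the regret is $K/8$ for all $K$.*

*(ii) Let $\theta=1$ and $\eta=\sqrt{(d+H)K/\beta}$. For any realizable class with two-player GEC at most $d$, the regret is $\lesssim\sqrt{(d+H)\beta K}\log(eK)$ with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

In a game, the terms $V_{h,f}-Q_{h,f}$ take both signs, so reweighting them is no longer a bounded distortion. A model can assign a high value to a stored state and still avoid it, by predicting that the opponent would block the way.

## 7 Conclusions

In MDPs, moving the value bias to the replay buffer preserves $\sqrt K$ regret, at a worst-case cost of $H^{3/2}$ up to logarithms. The cost disappears if the logged action serves as the baseline, or if a constant share of the weight stays on the initial state. The uniform and log-sum-exp baselines can stop exploration altogether.

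These results concern exact maximization of (1) in undiscounted episodic problems, and Theorem 4.4 is proved for model-based classes. We do not analyze target networks or action noise, so the negative results do not contradict the experiments of Liu et al.

## A Proof of Main Theoretical Results

Throughout the appendices, we replace the model-based loss $L^k(f)$ by $L^k(f)-L^k(f^*)$. This does not change any maximizer.

### A.1 Proof of Theorem 4.3

By the AM–GM inequality, the claimed bound is at least $\kappa^{3/2}\sqrt{(d+H)\beta K}\log(eK)$. If $K<2\kappa$, then $\mathrm{Regret}(K)\le K\le\sqrt{2\kappa K}$ and the claim holds. So assume $K\ge2\kappa$. Define
$$\Delta_k=V^*-V^{\pi^k},\qquad R_k=\sum_{s\le k}\Delta_s,\qquad e_k=V_{f^k}-V^{\pi^k},$$
$$J_k(f)=\sum_{s<k}\big[\Phi(f;\tau^s)-\Phi_0(\tau^s)\big]-\eta L^{k-1}(f),\qquad U_k=\max_fJ_k(f)=J_k(f^k).$$
Note that $U_1=0$.

**Step 1: two bounds on the leading score.** Definition 3.1 and (2) give
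$$\Phi(f^*;\tau)-\Phi_0(\tau)\ge V^*-G(\tau)-\sum_h(1-w_h)\mathrm{TD}_h(f^*),$$
$$\Phi(f;\tau)-\Phi_0(\tau)\le\kappa\big(V_f-G(\tau)\big)+\sum_h(w_h-\kappa)\mathrm{TD}_h(f).$$
Apply Lemma D.1 with $c_h=1-w_h$ and with $c_h=w_h-\kappa$, and work on the event that both conclusions hold. Put $\xi=C\eta\beta$ and $\sigma=C\kappa^2H/\eta$ for a large absolute constant $C$.

Since $U_k\ge J_k(f^*)$, the first inequality above and the lemma give
$$U_k\ge R_{k-1}-\xi-\sigma K.\tag{4}$$
For $j<k$ we have $U_k-U_j\le J_k(f^k)-J_j(f^k)$. The second inequality and the lemma then give
$$U_k-U_j\le\kappa\sum_{s=j}^{k-1}\big(V_{f^k}-V^{\pi^s}\big)-\frac\eta8\sum_{s=j}^{k-1}\ell^{\pi^s}(f^k)+\xi+\sigma(k-j).$$
Let $W_k=U_k-\kappa R_{k-1}$. Because $V_{f^k}-V^{\pi^s}=e_k-\Delta_k+\Delta_s$, this reads
$$W_k-W_j\le(k-j)\big[\kappa(e_k-\Delta_k)+\sigma\big]-\frac\eta8\sum_{s=j}^{k-1}\ell^{\pi^s}(f^k)+\xi.\tag{5}$$

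**Step 2: averaging over the earlier time $j$.** Set
$$\alpha_k=\frac{2\kappa-1}{2\kappa-2+k},\qquad\gamma=1-\frac1{2\kappa},\qquad p_{s,k}=\prod_{i=s+1}^{k-1}(1-\alpha_i),\qquad m=\sum_{k\le K}\alpha_k .$$
Then $\alpha_1=1$, $\alpha_k\ge\kappa/(2K)$ for $k\le K$, and $m\le2\kappa\log(eK)$.

For a sequence $z$, define $\bar z_1=z_1$ and $\bar z_k=(1-\alpha_k)\bar z_{k-1}+\alpha_kz_k$. Then $\bar z_{k-1}$ is a convex combination of $z_1,\dots,z_{k-1}$, and it puts total weight $p_{s,k}$ on the indices $j\le s$. For $z_j=j$, induction gives
$$\bar z_{k-1}=1+\gamma(k-2),\qquad \alpha_k(k-\bar z_{k-1})=\alpha_k\,\frac{2\kappa-2+k}{2\kappa}=\gamma .$$
Average (5) over $j$ with these weights and multiply by $\alpha_k$. This gives
$$\bar W_k-\bar W_{k-1}\le\gamma\kappa(e_k-\Delta_k)+\sigma+\alpha_k\xi-\frac{\kappa\eta}{16K}\sum_{s<k}p_{s,k}\,\ell^{\pi^s}(f^k).$$
Now sum over $k=2,\dots,K$, using $\bar W_1=0$ and $e_1-\Delta_1=V_{f^1}-V^*\ge0$. With $S=\sum_{s<k\le K}p_{s,k}\ell^{\pi^s}(f^k)$, we obtain
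$$\bar W_K\le\gamma\kappa\sum_{k\le K}e_k-\gamma\kappa R_K+\sigma K+m\xi-\frac{\kappa\eta}{16K}S.$$
By (4), every $W_k$ is at least $-(\kappa-1)R_K-\xi-\sigma K$, and hence so is $\bar W_K$. Since $\gamma\kappa-(\kappa-1)=1/2$,
$$\frac{R_K}2\le\gamma\kappa\sum_{k\le K}e_k-\frac{\kappa\eta}{16K}S+2\sigma K+(m+1)\xi.\tag{6}$$

**Step 3: the GEC on random blocks.** Fix the realized run. Split $[K]$ into consecutive blocks by starting a new block at each $i$ independently with probability $\alpha_i$. The number $N$ of blocks has mean $m$. Indices $s<k$ share a block with probability $(1-\alpha_k)p_{s,k}\le p_{s,k}$.

Apply (3) to each block with $\lambda=\eta/(8K)$ and sum. The square roots of the block lengths add up to at most $\sqrt{NK}$. Taking the expectation over the split gives
$$\sum_{k\le K}e_k\le\frac\eta{16K}S+\frac{4mdK}\eta+\sqrt{mdHK}+\sqrt{HK}.\tag{7}$$

**Combining the steps.** The right side of (7) is nonnegative and $\gamma\le1$. Substituting it into (6) therefore cancels $S$:
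$$\frac{R_K}2\le(m+1)\xi+2\sigma K+\frac{4\kappa mdK}\eta+\kappa\sqrt{mdHK}+\kappa\sqrt{HK}.$$
The first three terms are of the claimed order. Since $\beta\ge H\log2$, the last two are $\lesssim\kappa^{3/2}\sqrt{(d+H)\beta K\log(eK)}$, which the claimed bound dominates. ∎

### A.2 Proof of Theorem 4.4

The instance has a ladder of slightly improving policies and a set of traps. The agent must climb the ladder one rung at a time, and it leaves a rung quickly only when $\eta_k$ is small. A small $\eta_k$ sends it into the traps. Each visit to a trap then puts the true model further behind.

Set $m=\lfloor\kappa/4\rfloor$, $n=\lfloor d/4\rfloor$, $Z=\lfloor e^B/\kappa\rfloor$, and
$$\varepsilon=\min\Big\{\frac18,\ \sqrt{\frac{n\kappa^3B}{800K\log(eK)}}\Big\}.$$
Fix numbers $\varepsilon>u_1>\dots>u_m>\varepsilon/2$.

**The MDP.** The first action selects a corridor, which the agent follows deterministically until step $H$. There it plays either *default* or *wild* and receives the only reward of the episode. The terminal state is uniform on $[Z]$. Wild pays $0$ everywhere. Default pays a deterministic amount $v_c$ in corridor $c$:

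- on *rung* $i\in[m]$, it pays $v_i=1/2+\varepsilon i/\kappa$;
- on each of $n$ *traps*, it pays $0$;
- on the *goal*, it pays $V^*=1/2+\varepsilon/2$.

Every episode outside the goal has regret at least $\varepsilon/4$.

**The class.** The models differ only at step $H$. Besides $f^*$, there are two families.

- For $l\in[m]$ and $z\in[Z]$, the model $f_{l,z}$ has the true default payoffs on rungs $i\le l$ and on the traps. Its other default payoffs are $0$. After default on rung $l$, its terminal law is $(1-1/K)\,\mathrm{Unif}[Z]$ plus mass $1/K$ at $z$.
- For $j\in[n]$, the model $g_j$ has the true default payoffs, except that trap $j$ pays $\mathrm{Bernoulli}(3/4)$.

All other terminal laws are uniform and independent of the reward. Each model's wild payoffs will be strictly below its best default payoff. Thus $f_{l,z}$ plays default on rung $l$ and has value $v_l$, while $g_j$ plays default on trap $j$ and has value $3/4$.

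Let $y_f(c)$ be the larger of the two mean payoffs of $f$ in corridor $c$. After subtracting $\kappa v_c$, which does not depend on $f$, an episode in corridor $c$ contributes the bias
$$b_f(c)=(V_f-v_c)+(\kappa-1)\big(y_f(c)-v_c\big).$$
Suppose $f$ has the true default payoff in $c$ and $v_c<V_f$. As its wild payoff ranges over $[v_c,V_f)$, the bias $b_f(c)$ ranges over $[V_f-v_c,\ \kappa(V_f-v_c))$. We choose deterministic wild payoffs that give the following values.

| Model | Corridor | The range contains | Chosen $b_f(c)$ |
|---|---|---|---|
| $f_{l,z}$ | rung $i<l$ | $[\varepsilon/4,\varepsilon)$ | $u_l$ |
| $f_{l,z}$ | any trap | $[1,\kappa/2]$ | $\kappa/4+u_l$ |
| $g_j$ | any rung | $[1/4,7\kappa/32)$ | $\kappa/8+\varepsilon$ |
| $g_j$ | trap $j'\ne j$ | $[1,\kappa/2]$ | $\kappa/4+\varepsilon$ |

All remaining wild payoffs are $0$. In its own corridor, $f_{l,z}$ has bias $0$, and $g_j$ has bias $3\kappa/4\ge\kappa/4+\varepsilon$. The true model has bias at most $\varepsilon/2$ on a rung and at most $1$ on a trap.

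The class has $1+mZ+n\le e^B$ members. Only the $n$ models $g_j$ overestimate the value of their own policy, so Lemma D.2 gives Assumption 4.2.

**The scores.** The first episode selects some $g_j$. Consider an episode $k\ge2$ before which $f^*$ has not been selected. Suppose the past contains $N$ rung episodes and $M=\sum_jM_j$ trap episodes, of which $M_j$ were in trap $j$. Let $l$ be the highest rung played so far, with $l=0$ if there is none, and let $t_l$ be its number of plays.

Let $J$ be the objective formed with the biases $b_f$, minus the constant $\kappa M/4$. Then
$$\begin{aligned}
J(f^*)&\le\varepsilon N/2-\kappa M/8,\\
J(f_{l',z})&=u_{l'}(k-1)&&\text{for }l'>l,\\
J(f_{l',z})&=-\infty&&\text{for }l'<l,\\
\max_zJ(f_{l,z})&\ge u_l(k-1-t_l)+\eta_kB/2&&\text{if }l\ge1,\\
J(g_j)&\ge\varepsilon(k-1)+\kappa N/8-\eta_kM_j\log4 .
\end{aligned}\tag{8}$$
The first line uses $\kappa/4-1\ge\kappa/8$. Models with $l'>l$ have the same likelihood as $f^*$, and models with $l'<l$ are refuted by the reward on rung $l$. The model $g_j$ loses a likelihood factor of $4$ on each visit to trap $j$.

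For the fourth line, let $z$ be the first terminal state observed on rung $l$. The likelihood ratio of $f_{l,z}$ to $f^*$ is at least
$$\frac ZK\Big(1-\frac1K\Big)^{K-1}\ge\frac{e^B}{2e\kappa K}\ge e^{B/2}.$$

**The true model is never selected.** If $l<m$, then (8) shows that the models of rung $l+1$ strictly beat $f^*$ and the models of all higher rungs. Hence the rungs are played in order, and $f^*$ can be selected only after rung $m$ has been played.

Suppose that $f^*$ is selected within $K$ episodes. Let $t_l$ now be the total number of plays of rung $l<m$, and put $N_l=t_1+\dots+t_l$. Then
$$\sum_{l=1}^{m-1}\frac{t_l}{N_l}\le1+\sum_{l=2}^{m-1}\log\frac{N_l}{N_{l-1}}\le\log(eK).$$
Since $m-1\ge\kappa/8$, some $l\in[m-1]$ has $N_l/t_l\ge\kappa/(8\log(eK))$.

Consider the episode $k$ in which rung $l+1$ is first played. The selected model has score $u_{l+1}(k-1)$. Comparing it with the last two lines of (8) gives
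$$\eta_kB/2\le\varepsilon t_l,\qquad \eta_kM_j\log4\ge\kappa N_l/8\quad\text{for every }j.$$
Eliminating $\eta_k$ and summing over $j$, we get
$$M\ge\frac{n\kappa B}{16\,\varepsilon\log4}\cdot\frac{N_l}{t_l}\ge\frac{n\kappa^2B}{200\,\varepsilon\log(eK)}.$$
The count $M$ never decreases. When $f^*$ is first selected, some model of rung $m$ has a positive score, so $J(f^*)>0$. By (8), this requires $\varepsilon K>\kappa M/4$. Therefore
$$\varepsilon^2>\frac{n\kappa^3B}{800K\log(eK)},$$
which contradicts the choice of $\varepsilon$.

Only $f^*$ plays the goal, so $\mathrm{Regret}(K)\ge\varepsilon K/4$. The theorem follows because $n\ge d/8$. ∎

## B Proofs for Baselines That Ignore the Logged Action

### B.1 Proof of Theorem 5.2

For an action $a$ and $t\in(0,1)$, let
$$C_{a,t}=\{q\in[0,1]^A:q_a=t>q_b\text{ for all }b\ne a\}.$$
The closure of this set contains $t\mathbf 1$. If $\phi$ were constant on every $C_{a,t}$, continuity would give $\phi(q)=\phi((\max_bq_b)\mathbf 1)$, first when $0<\max_bq_b<1$ and then everywhere. This is excluded, so some $C_{a,t}$ contains $q,q'$ with $\phi(q)>\phi(q')$.

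By continuity, we can choose $0<\varepsilon<\min\{t,1-t\}$ such that
$$\phi(t,t-\varepsilon,\dots,t-\varepsilon)+\phi(q)>\phi(t,t+\varepsilon,\dots,t+\varepsilon)+\phi(q').\tag{9}$$
At $x_1$, action $1$ leads to a state $y$, and all other actions lead to a state $y'$. Rewards are deterministic and are paid at step $2$. The three models are as follows.

- The true model has reward vectors $q'$ at $y$ and $(t+\varepsilon)\mathbf 1$ at $y'$.
- The model $f$ has $q$ at $y$ and $(t-\varepsilon)\mathbf 1$ at $y'$.
- The model $g$ equals the true model, except that action $a$ pays $1$ at $y$.

Only $g$ overestimates its own policy, so Lemma D.2 gives $d=4$.

The first episode selects $g$, plays action $1$ and then $a$, and refutes $g$. On this trajectory, $f$ and $f^*$ have equal likelihood, and $f$ has the larger bias by (9). The policy $\pi_f$ repeats the trajectory, so $f$ is selected forever. Every episode has regret $\varepsilon$. ∎

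### B.2 Proof of Proposition 5.3

Both biases have the form $\chi(|q_1-q_2|)$ with $\chi$ increasing: $\chi(t)=t/2$ for $\phi_{\rm unif}$, and $\chi(t)=-\log(1+e^{-t})$ for $\phi_{\rm lse}$.

With pull counts $N_a$ and empirical means $\hat q_a$, the loss is $\sum_aN_a(q_a-\hat q_a)^2$. Without loss of generality, let $\hat t=\hat q_1-\hat q_2>0$. Maximizing (1) subject to $q_1-q_2=t$ gives
$$(k-1)\chi(|t|)-\eta\frac{N_1N_2}{N_1+N_2}(t-\hat t)^2 .$$
Replacing any $t\le0$ by $\max\{|t|,\hat t\}$ does not lower the first term and strictly lowers the penalty. So every maximizer has $q_1>q_2$. ∎

## C Proofs for Two-player Zero-sum Markov Games

### C.1 Proof of Theorem 6.1(i)

At step $1$, the max-player chooses side $1$, side $2$, or the goal. On a side, the min-player chooses *exit* or *enter* at step $2$. After enter, the max-player chooses *default* or *wild* at step $3$. All rewards are paid at step $3$.

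Choose $\varepsilon\in(0,1/8)$ with $-\eta\log(1-4\varepsilon)\le1/4$. For $i\in\{1,2\}$, the mean payoffs are as follows.

| Model and side | exit | default | wild |
|---|---|---|---|
| $f^*$, either side | $1$ | $1/2$ | $0$ |
| $f_{(i)}$, side $i$ | $1$ | $1/2+2\varepsilon$ | $0$ |
| $f_{(i)}$, side $3-i$ | $1/2+\varepsilon$ | $1/2$ | $1$ |

The payoff with mean $1/2+2\varepsilon$ equals $1$ with probability $4\varepsilon$ and $1/2$ otherwise. All others are deterministic. The goal pays $5/8$ under $f^*$ and $0$ under each $f_{(i)}$. A fourth model equals $f^*$, except that default on side $1$ pays $3/4$. By Lemma D.2, the two-player GEC is at most $64$.

The fourth model has the largest Nash value, so it is selected first. It plays side $1$ and default. The model $f_{(i)}$ plays side $i$ and default. Against default, enter is strictly better for the min-player in all four models. Hence every episode that does not select $f^*$ consists of a side, enter and default, and has regret $1/8$. The first episode refutes the fourth model.

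An episode on side $i$ changes the max-player's objective as follows.

- The score of $f^*$ rises by $5/8+1/2+1/2=13/8$.
- The score of $f_{(i)}$ rises by more than $3/2+\eta\log(1-4\varepsilon)\ge5/4$.
- The score of $f_{(3-i)}$ rises by more than $1/2+1/2+1=2$.

The average score of $f_{(1)}$ and $f_{(2)}$ thus rises by more than $13/8$ per episode. So $f^*$ is never selected. ∎

### C.2 Proof of Theorem 6.1(ii)

The second identity in (2) is purely algebraic, so it holds for Nash values and for best-response values. Up to terms that do not depend on $f$, the max-player therefore maximizes
$$(k-1)V_f-\sum_{s<k}\sum_h\mathrm{TD}^s_h(f)-\eta L^{k-1}(f).$$
Use Lemma D.1 with $\kappa=1$, taking $c_h=-1$ for $f^k$ and $c_h=1$ for $f^*$. Let $\xi=C_0\eta\beta$ and $\sigma=C_0H/\eta$. Comparing the two scores and dividing by $k-1$ gives, for $k\ge2$,
$$V^*-V_{f^k}\le-\frac\eta{8K}\sum_{s<k}\ell^{\pi^s}(f^k)+\frac{2\xi}{k-1}+2\sigma .$$
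The same argument for the min-player, with best-response TD errors and the signs of $c_h$ reversed, gives
$$V_{g^k}^{\mu^k,\dagger}-V^{\mu^k,\dagger}\le-\frac\eta{8K}\sum_{s<k}\ell^{\pi^s}(g^k)+\frac{2\xi}{k-1}+2\sigma .$$
The four applications of the lemma hold together with probability at least $1-\delta$. For $k=1$, both left sides are nonpositive.

Sum over $k$ and add the two inequalities of the two-player GEC with $\lambda=\eta/(4K)$. The left sides add up to the regret, and the discrepancies cancel. The regret is thus at most
$$4\xi\log(eK)+4\sigma K+4dK/\eta+2\sqrt{dHK}+2\sqrt{HK}.$$
Substituting $\eta$ completes the proof. ∎

## D Technical Lemmas

The first lemma extends standard concentration arguments (Jin et al., 2021; Liu et al., 2023) to all time intervals.

**Lemma D.1.** *Let Assumption 4.1 hold. Fix $\eta>0$, $\kappa\ge1$ and $c\in[-\kappa,\kappa]^H$. Put $\mathrm{err}(t)=C_0(\eta\beta+\kappa^2Ht/\eta)$ for a large absolute constant $C_0$. With probability at least $1-\delta/4$, for all $1\le j<k\le K$ and all $f$ with $L^{k-1}(f)<\infty$,*
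$$\sum_{s=j}^{k-1}\sum_hc_h\mathrm{TD}_h^s(f)-\eta\big(L^{k-1}(f)-L^{j-1}(f)\big)\le-\frac\eta8\sum_{s=j}^{k-1}\ell^{\pi^s}(f)+\mathrm{err}(k-j),$$
$$\kappa\Big|\sum_{s=j}^{k-1}\big(G(\tau^s)-V^{\pi^s}\big)\Big|\le\mathrm{err}(k-j),\qquad L^{k-1}(f^*)\le C_0\beta .$$
*In model-based games, the same holds for the TD errors of the Nash values. It also holds for the TD errors of the best-response values, uniformly over $\mu\in\{\mu_g:g\in\mathcal H\}$.*

*Proof.* **One-step bounds.** Let $\zeta_h=\mathrm{TD}_h-\mathcal E_h$. Since $r_h+V_{h+1,f}\in[0,2]$, Hoeffding's lemma gives $\mathbb E[e^{t\zeta_h}\mid x_h,a_h]\le e^{t^2/2}$. In both settings, $\ell_h\in[0,1]$ and $\mathcal E_h^2\le8\ell_h$. For models, the latter holds because $|\mathcal E_h|$ is at most twice the total variation distance between the two kernels.

Define $X_h(f)=\mathrm{TD}_h^2-\zeta_h^2=\mathcal E_h^2+2\mathcal E_h\zeta_h$ in the model-free case. In the model-based case, let $X_h(f)=\log(\mathbb P_h/\mathbb P_{h,f})$, evaluated at the observed transition. In both cases,
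$$\mathbb E[e^{-X_h/4}\mid x_h,a_h]\le e^{-\ell_h/8}.$$
In the first case this follows from Hoeffding's lemma. In the second it follows from $\mathbb E[e^{-X_h/2}\mid x_h,a_h]=1-\ell_h$ and Jensen's inequality.

**Summing over intervals.** If adapted variables $Y_i$ satisfy $\mathbb E[e^{Y_i}\mid\text{past}]\le1$, then Markov's inequality gives $\sum_iY_i\le\log(1/\delta')$ with probability at least $1-\delta'$. We apply this on every interval $I=\{j,\dots,k-1\}$ to
$$\frac{\ell^s_h}8-\frac{X_h^s}4,\qquad\frac{\mathbb E^{\pi^s}[\ell_h]}2-\ell^s_h,\qquad\frac{c_h\zeta^s_h}\eta-\frac{\kappa^2}{2\eta^2},\qquad\pm\frac{\kappa(G(\tau^s)-V^{\pi^s})}\eta-\frac{\kappa^2}{8\eta^2}.$$
The second variable qualifies because $e^{-z}\le1-z/2$ on $[0,1]$.

For the first two, we sum over $s\in I$ and take a union bound over $h$ and $(f_h,f_{h+1})$. For the third, we sum over $(s,h)$ and take a union bound over $f$. The fourth gives the claim about returns. We obtain numbers $\iota_h\ge0$ with $\sum_h\iota_h\lesssim\beta$ such that
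$$\sum_{s\in I}X_h^s\ge\frac12\sum_{s\in I}\ell_h^s-4\iota_h,\qquad\sum_{s\in I}\ell_h^s\ge\frac12\sum_{s\in I}\mathbb E^{\pi^s}[\ell_h]-\iota_h,\qquad\sum_{s\in I,h}c_h\zeta_h^s\lesssim\eta\beta+\frac{\kappa^2H|I|}\eta.\tag{10}$$

**Relating $X$ to the loss.** For models, $L^k(f)=\sum_{s\le k,h}X^s_h(f)$. In the model-free case, $\zeta_h$ does not depend on $f_h$, so
$$L^k(f)-\sum_{s\le k,h}X_h^s(f)=-\sum_h\min_{g\in\mathcal H_h}\sum_{s\le k}X_h^s(g,f_{h+1}).$$
Each minimum is at most $0$ by completeness, and at least $-4\iota_h$ by (10). In both settings, the difference therefore lies in $[0,4\sum_h\iota_h]$. Since $X_h(f^*)=0$, this proves the bound on $L^{k-1}(f^*)$. It also gives
$$L^{k-1}(f)-L^{j-1}(f)\ge\frac12\sum_{s\in I,h}\ell^s_h(f)-8\sum_h\iota_h .$$
Finally,
$$c_h\mathcal E_h\le\kappa\sqrt{8\ell_h}\le\eta\ell_h/4+8\kappa^2/\eta.$$
Combining the last two displays with the last two inequalities of (10) proves the first claim.

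**Games.** The model-based argument uses only that $V_{h+1,f}\in[0,1]$ and that $Q_{h,f}$ is the mean of $r+V_{h+1,f}(x')$ under $\mathbb P_{h,f}$. Nash values and best-response values have both properties. The union bound over $\mu$ adds $\log|\mathcal H|\le\beta$. ∎

**Lemma D.2.** *Suppose all models agree with the true model before step $H$ and pay rewards only at step $H$. If at most $n$ models have $V_f>V^{\pi_f}$, then Assumption 4.2 holds with $d=4n$. In a game of this form, the two-player GEC is at most $4|\mathcal H|^2$.*

*Proof.* For any policy $\pi$, its values under $f$ and $f^*$ differ by at most the expected total variation distance at step $H$. This is at most $\sqrt{2\ell^\pi(f)}$.

Consider a sequence of length $t$, and let $S$ be the double sum in (3). Suppose the $i$-th overestimating model occurs $M_i$ times and has error $e_i\in(0,1]$. Pairs of occurrences of the same model give $S\ge\frac14\sum_iM_i(M_i-1)e_i^2$. By the Cauchy–Schwarz inequality,
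$$\sum_iM_ie_i\le\sum_i(M_i-1)_+e_i+\min\{n,t\}\le\sqrt{4nS}+\sqrt{nt}\le\frac\lambda2S+\frac{4n}{2\lambda}+\sqrt{nt}.$$

In a game, group the sequence by the pair $(f,g)$, which determines $\pi=(\mu_f,\nu_{g,\mu_f})$. The Nash value $V_f$ is at most the value of $\pi$ under $f$, and $V_g^{\mu_f,\dagger}$ equals the value of $\pi$ under $g$. The two errors are therefore at most $\sqrt{2\ell^\pi(f)}$ and $\sqrt{2\ell^\pi(g)}$. The same computation applies with $n=|\mathcal H|^2$. ∎
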